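# LIMITS OF STABLE PRINCIPAL COMPONENT PURSUIT WITH QUATERNION BLOCK ENTRIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stable principal component pursuit passes from real to quaternion entries with no loss in the order of the admissible rank. We study $n\times n$ matrices whose entries are $k\times k$ quaternion blocks, with ranks divided by $k$, bounded incoherence and a fixed small corruption rate. If the corrupted values are fixed before the random support is drawn, then no unitarily invariant block norm and no weight gives a guarantee beyond rank of order $n/\sqrt{\min\{k,n\}}$. For $k\ge n$ this barrier is attained up to a factor of order $\log(nk)$. For the Euclidean block norm the threshold is $n/k$, up to a factor of order $\log^2(nk)$. If the values may depend on the support, then for certain superpolynomial block sizes with $\log k=n^{o(1)}$, every such program fails at a rank depending only on the corruption rate. This last example is built from locally decodable codes.

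**Key words:** *principal component pursuit, quaternion block matrix, Clifford algebra, lower bound, locally decodable code*

**Mathematics Subject Classification:** *15A83, 90C25, 15B33*

## 1 Introduction

Principal component pursuit (PCP) separates a low-rank matrix from sparse errors by minimizing a nuclear norm plus a weighted $l_1$-norm. Candès et al. in [3] proved that it recovers an incoherent real $n\times n$ matrix of rank up to order $n/\log^2n$ from a small constant fraction of randomly located errors. Zhou et al. in [18] proved stability under additional noise. For arbitrary supports with few errors in each row and column, Chandrasekaran et al. in [6] and Hsu et al. in [10] obtained guarantees which, at a constant corruption rate, cover only bounded rank.

Multichannel data have led to versions of PCP over larger algebras. Chan and Yang in [4, 5] formulated it for complex, quaternion and polar hypercomplex entries. Zhang et al. in [17] used a Euclidean penalty on the tubes of a tensor. Jia et al. in [11] proved exact quaternion recovery, and Li and Zhang in [13] extended the stability theorem of [18] to quaternions under the same rank condition. So noncommutativity costs nothing over the quaternions, and one may ask how far this change of scalars can be continued.

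We consider entries in $\mathbb Q^{k\times k}$, where $\mathbb Q$ denotes the quaternions. Such an entry can represent a color patch that is corrupted as a whole. It can also represent a Clifford number: for $d\equiv2,4\pmod 8$, the real Clifford algebra with $d$ imaginary units is $\mathbb Q^{k\times k}$ with $k=2^{d/2-1}$ [12, Chapter I]. The modulus of an entry now has many possible replacements, and we allow every unitarily invariant norm.

We show that none of them preserves the rank condition of [13] uniformly in $k$. There are two obstructions. The first occurs when the corrupted values are fixed in advance, as the signs are in [3]. It limits the rank to order $n/\sqrt{\min\{k,n\}}$, and a recovery theorem shows that this is sharp up to a logarithm for $k\ge n$. The second occurs when the values may depend on the support, which the statement of [13, Theorem 3.1] does not exclude. For suitable superpolynomial $k$, the admissible rank then falls from $n^{1/2-o(1)}$ to a constant, on every support of the given density. We know of no earlier lower bounds of either kind. They do not contradict the case $k=1$.

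The second construction uses the matching vector codes of Efremenko [7], which rest on ideas of Barrington et al. [1] and Grolmusz [8]. Briët et al. in [2] used locally decodable codes for counterexamples in Banach space theory. Encoding a parity in singular values also appears in the streaming lower bounds of Li and Woodruff [14]. Here these ideas yield a matrix of bounded rank whose blocks have large trace norm exactly on a prescribed set.

Section 2 fixes the notation and collects three tools. Section 3 states the model and the results, and then proves them. Section 4 records what remains open.

## 2 Preliminaries

Let $\mathbb A=\mathbb Q^{k\times k}$ and $\nu=\log(4nk)$. We identify $A\in\mathbb A^{n\times n}$ with an $nk\times nk$ quaternion matrix. Its entries $A_{ij}\in\mathbb A$ are called *blocks*, and its support is a subset of $[n]\times[n]$. The map $P_\Omega$ keeps the blocks in $\Omega$ and sets the others to zero.

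Quaternion matrices have a singular value decomposition (QSVD) [16, Theorem 7.2]. If $\sigma_1,\sigma_2,\ldots$ are the singular values of $A$, we put $\|A\|=\max_i\sigma_i$ and

$$\langle A,B\rangle=\frac1k\operatorname{Re}\operatorname{Tr}(A^*B),\quad \|A\|_F^2=\langle A,A\rangle,\quad \|A\|_*=\frac1k\sum_i\sigma_i,\quad \operatorname{rank}(A)=\frac{\#\{i:\sigma_i>0\}}k .$$

With this normalization,

$$\|A\|_F\le\sqrt k\,\|A\|_*,\qquad \|A\|_*\le\sqrt{\operatorname{rank}(A)}\,\|A\|_F. \tag{2.1}$$

A block $a$ satisfies $\|a\|_F\le\|a\|\le\sqrt k\|a\|_F$. We call $\|a\|_*$ its *trace norm* and $\|a\|_F$ its *Euclidean norm*.

Let $L_0=U\Sigma V^*\ne0$ be a compact QSVD, and let $U_i,V_i$ be the $i$-th groups of $k$ rows of $U,V$. With $P_U=UU^*$ and $P_V=VV^*$, the orthogonal projection onto the tangent space $T$ at $L_0$ is

$$P_T(A)=P_UA+AP_V-P_UAP_V .$$

Thus $P_{T^\perp}(A)=(I-P_U)A(I-P_V)$ and $\|P_{T^\perp}(A)\|\le\|A\|$.

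**Proposition 2.1** (see [13, Propositions 2.5 and 3.3]). *For all $A,H\in\mathbb A^{n\times n}$, we have $\langle A,H\rangle\le\|A\|\|H\|_*$ and*
$$\|L_0+H\|_*\ge\|L_0\|_*+\langle UV^*,H\rangle+\|P_{T^\perp}(H)\|_* .$$

The next statement is the matrix Bernstein inequality. It applies to quaternion matrices through their complex representation, which preserves products, adjoints and the spectral norm.

**Proposition 2.2** ([15, Theorem 1.6]). *Let $A_i$ be independent mean-zero random matrices with at most $(4nk)^2$ rows and columns. Suppose that $\|A_i\|\le R$, and that $\|\sum\mathbb E A_iA_i^*\|$ and $\|\sum\mathbb EA_i^*A_i\|$ are at most $\sigma^2$. Then, with probability at least $1-e^{-15\nu}$,*
$$\Big\|\sum A_i\Big\|\le C(\sigma\sqrt\nu+R\nu),$$
*where $C$ is an absolute constant.*

A norm $N$ on the real vector space $\mathbb A$ is called *invariant* if $N(uav)=N(a)$ for all unitary $u,v\in\mathbb A$. For $k=1$, such a norm is a multiple of the modulus. Let $E_m\in\mathbb A$ be the projection onto the first $m$ coordinates, and put

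$$g(m)=N(E_m)/\|E_m\|_*,\qquad 1\le m\le k .$$

**Proposition 2.3.** *Let $N$ be invariant and $a\in\mathbb A$.*

1. *If $a$ has at most $m$ nonzero singular values, then $N(a)\ge g(m)\|a\|_*$. In particular, $g$ is nonincreasing.*
2. *If each nonzero singular value of $a$ has multiplicity divisible by $m$, then $N(a)\le g(m)\|a\|_*$.*

*Proof.* By the QSVD, we may assume that $a=\operatorname{diag}(\sigma_1,\ldots,\sigma_k)$ with nonincreasing entries. In the first case, the average of $a$ over the permutations of the first $m$ positions is $(\sum_i\sigma_i/m)E_m$, and convexity gives the bound. In the second case, $a$ is a nonnegative combination of disjoint coordinate projections of size $m$, and the triangle inequality gives the bound. □

## 3 Main Model and Results

### 3.1 Stable PCP with block entries

We observe $M=L_0+S_0+Z_0\in\mathbb A^{n\times n}$, where $\operatorname{rank}(L_0)=r$, $S_0$ is supported on $\Omega$, and $\|Z_0\|_F\le\delta$. For an invariant norm $N$, put $\|S\|_N=\sum_{i,j}N(S_{ij})$ and consider

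$$\begin{aligned}\min\quad&\|L\|_*+\lambda\|S\|_N\\ \text{s.t.}\quad&\|M-L-S\|_F\le\delta .\end{aligned}\tag{3.1}$$

For $k=1$, this is the program of [13]. We use the following assumptions.

**Assumption 3.1.** The matrix $L_0$ is $\mu$-incoherent, that is,
$$\max_i\|U_i\|^2\le\frac{\mu r}n,\qquad\max_i\|V_i\|^2\le\frac{\mu r}n,\qquad\max_{i,j}\|(UV^*)_{ij}\|\le\frac{\sqrt{\mu r}}n .$$

**Assumption 3.2.** Each position belongs to $\Omega$ independently with probability $\rho\in(0,1)$.

**Assumption 3.3.** The values are fixed in advance: $S_0=P_\Omega(\tilde S)$ for a deterministic matrix $\tilde S$.

We say that (3.1) *fails at* $(L_0,S_0)$ if, for every $\lambda>0$, some pair with sum $L_0+S_0$ has a strictly smaller objective value than $(L_0,S_0)$. When $Z_0=0$, that pair is feasible for all $\delta\ge0$. By continuity of the objective, the solutions then stay a positive distance from $(L_0,S_0)$, uniformly in $\delta$. So failure rules out every error bound that tends to zero with $\delta$.

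**Theorem 3.1.** *Let $1\le r\le n$ be an integer. In each case below, there are a $4$-incoherent matrix $L_0$ of rank $r$ and a deterministic $\tilde S$ such that $S_0=P_\Omega(\tilde S)$ has the stated property.*

1. *If $r\ge 2n/\sqrt{\rho\min\{k,n\}}$ and Assumption 3.2 holds, then, with probability at least $1-2^{-n}$, program (3.1) fails at $(L_0,S_0)$ for every invariant norm $N$.*
2. *If $N$ is the Euclidean norm, then (3.1) fails at $(L_0,S_0)$ whenever $kr|\Omega|>n^3$.*

**Theorem 3.2.** *There are absolute constants $c_0,c_1,C>0$ with the following property. Let Assumptions 3.1–3.3 hold with $\rho\le1/32$, and suppose that either*

1. *$N$ is the trace norm, $\mu r\min\{k,\mu r\}\le c_0n/\nu^2$ and $\lambda=c_1/\sqrt{n\nu}$; or*
2. *$N$ is the Euclidean norm, $\mu rk\le c_0n/\nu^2$ and $\lambda=c_1/\sqrt{nk\nu}$.*

*Then, with probability at least $1-n^{-10}$, for all $\delta\ge0$ and all $\|Z_0\|_F\le\delta$, every solution of (3.1) satisfies*
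$$\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2\le Ck^2n^2\nu\,\delta^2 .$$

Fix $\rho\le1/32$ and $\mu=4$. Up to powers of $\nu$, these theorems identify the admissible rank as $n/k$ for the Euclidean norm, and as $\sqrt n$ for the best invariant norm when $k\ge n$. The next theorem shows what happens without Assumption 3.3.

**Theorem 3.3.** *Fix $\rho,\theta\in(0,1)$, and let $n$ be sufficiently large in terms of $\rho$ and $\theta$. For an absolute constant $C$ and a constant $C_\theta$ depending only on $\theta$, suppose that $k$ and the integer $r\le n$ satisfy either*

1. *$\log\log k\ge C(\log\log n)^2$ and $r\ge n^\theta$; or*
2. *$\log\log k\ge(\log n)^\theta$ and $r\ge(3/\rho)^{C_\theta}$.*

*Then there is a $4$-incoherent matrix $L_0$ of rank $r$ with the following property. For every invariant norm $N$ and every $\Omega$ with $|\Omega|\ge\rho n^2$, there is an $S_0$ with support $\Omega$ such that (3.1) fails at $(L_0,S_0)$.*

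For example, let $k=\lceil\exp\exp\sqrt{\log n}\rceil$, so that $\nu=n^{o(1)}$. With fixed values, the trace norm recovers rank $n^{1/2-o(1)}$. With values chosen after the support, every invariant norm fails at a rank independent of $n$.

Part 2 of Theorem 3.3 is optimal apart from the power of $1/\rho$, because the deterministic argument of [6, 10] works for every $k$.

**Proposition 3.4.** *Let Assumption 3.1 hold. Suppose that $\Omega$ has at most $\alpha n$ positions in each row and column, where $\alpha n\ge1$ and $\alpha\mu r\le1/64$. Let $N$ be the trace norm and $\lambda=1/(8\alpha n)$. Then, for every $S_0$ supported on $\Omega$, every solution of (3.1) satisfies $\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2\le Ckn^3\delta^2$, where $C$ is an absolute constant.*

### 3.2 Dual certificates

In this subsection, $N$ is the trace norm or the Euclidean norm, and we put $\Gamma=1$ or $\Gamma=\sqrt k$, respectively. The dual norm $N^*$ is the spectral norm or the Euclidean norm. In both cases,

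$$\|a\|_F\le N^*(a)\le\|a\|\le\Gamma N^*(a),\qquad N^*(bac)\le\|b\|\,N^*(a)\,\|c\| .$$

Write $\|A\|_\infty=\max_{i,j}N^*(A_{ij})$. The first lemma follows the pattern of [13, Theorem 3.7].

**Lemma 3.5.** *Let $\Omega'\supseteq\Omega$, $\|P_{\Omega'}P_T\|\le1/2$ and $0<\lambda\le1$. Suppose that*
$$UV^*+W+D=\lambda(\Phi+F),$$
*where*

- *$W\in T^\perp$, $\|W\|\le1/2$ and $\|D\|_F\le\lambda/(12\sqrt k)$;*
- *$\Phi$ is supported on $\Omega'$, $\|\Phi\|_\infty\le1$ and $\langle\Phi,S_0\rangle=\|S_0\|_N$;*
- *$F$ vanishes on $\Omega'$ and $\|F\|_\infty\le1/2$.*

*Then, for every solution of (3.1), both $\|\hat L-L_0\|_F$ and $\|\hat S-S_0\|_F$ are at most $38\sqrt{nk}\,\delta/\lambda$.*

*Proof.* Put $H_L=\hat L-L_0$, $H_S=\hat S-S_0$ and $\Lambda=UV^*+W$. Then $\|H_L+H_S\|_F\le2\delta$. Since $\|\Lambda\|\le1$, we also have $\|\Lambda\|_F\le\sqrt n$. Let $P'=I-P_{\Omega'}$. Proposition 2.1 and duality on each block give

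$$\|\hat L\|_*\ge\|L_0\|_*+\langle\Lambda,H_L\rangle+\tfrac12\|P_{T^\perp}(H_L)\|_*,$$
$$\lambda\|\hat S\|_N\ge\lambda\|S_0\|_N+\langle\Lambda+D,H_S\rangle+\tfrac\lambda2\|P'(H_S)\|_N .$$

Let $\Delta=\|P_{T^\perp}(H_L)\|_*+\|P'(H_S)\|_N$. Adding the two inequalities and using optimality, we obtain

$$\Delta\le\frac{4\sqrt n\,\delta}\lambda+\frac{\|H_S\|_F}{6\sqrt k}. \tag{3.2}$$

By the bound on $P_{\Omega'}P_T$ and (2.1),

$$\|P_T(H_L)\|_F\le2\|P'P_T(H_L)\|_F\le2\big(2\delta+\|P'(H_S)\|_F+\|P_{T^\perp}(H_L)\|_F\big)\le4\delta+2\sqrt k\Delta .$$

Hence $\|H_S\|_F\le2\delta+\|H_L\|_F\le6\delta+3\sqrt k\Delta$. Together with (3.2), this gives $\|H_S\|_F\le36\sqrt{nk}\,\delta/\lambda$. Finally, $\|H_L\|_F\le\|H_S\|_F+2\delta$. □

Put $\epsilon=\mu r/n$ and $\kappa=\epsilon\min\{k,\mu r\}$. Since $1=\|\sum_iU_i^*U_i\|\le\mu r$, we have $\kappa\ge\epsilon\ge1/n$.

**Lemma 3.6.** *Let Assumption 3.1 hold. Then $\|P_\Omega P_T\|\le1/2$ under the hypotheses of Proposition 3.4. The same bound holds with probability at least $1-2ne^{-15\nu}$ under Assumption 3.2, provided that $\rho\le1/16$ and $\epsilon\nu$ is below a small absolute constant.*

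*Proof.* It suffices to show that, for all $j$ and $i$ respectively,

$$\Big\|\sum_{i:(i,j)\in\Omega}U_i^*U_i\Big\|\le\frac18,\qquad\Big\|\sum_{j:(i,j)\in\Omega}V_j^*V_j\Big\|\le\frac18 . \tag{3.3}$$

Indeed, each $H\in T$ is the orthogonal sum of $P_UH$ and $(I-P_U)HP_V$. By (3.3), $P_\Omega$ multiplies the norm of each part by at most $1/\sqrt8$. So $\|P_\Omega(H)\|_F\le\|H\|_F/2$.

In the deterministic case, the norms in (3.3) are at most $\alpha\mu r$. In the random case, each sum has mean $\rho I$. Proposition 2.2 with $R=\sigma^2=\epsilon$ bounds its deviation by $1/16$. □

**Lemma 3.7.** *Let Assumption 3.1 hold, and let $Y$ be fixed. Let $\Xi$ contain each position independently with probability $\beta\ge\kappa\nu$, and put $X=Y-\beta^{-1}P_\Xi(Y)$. With probability at least $1-(n^2+1)e^{-15\nu}$,*
$$\|X\|\le C_1\Gamma\sqrt{n\nu}\,\beta^{-1}\|Y\|_\infty,\qquad\|P_T(X)\|_\infty\le C_1\sqrt{\kappa\nu/\beta}\,\|Y\|_\infty,$$
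*where $C_1\ge1$ is an absolute constant.*

*Proof.* Assume that $\|Y\|_\infty=1$. We have $X_{ij}=\xi_{ij}Y_{ij}$, where the $\xi_{ij}$ are independent and centered, $|\xi_{ij}|\le1/\beta$ and $\mathbb E\xi_{ij}^2\le1/\beta$. Proposition 2.2 with $R=\Gamma/\beta$ and $\sigma^2=n\Gamma^2/\beta$ gives the first bound, because $\nu\le1/\kappa\le n$.

Let $p_{ai}=\|(P_U)_{ai}\|$ and $p'_{jb}=\|(P_V)_{jb}\|$. Then $p_{ai}\le\epsilon$, so $\sum_ip_{ai}^2\le n\epsilon^2$. Also,

$$\sum_ip_{ai}^2\le\sum_i\operatorname{Tr}\big((P_U)_{ai}(P_U)_{ai}^*\big)=\operatorname{Tr}\big((P_U)_{aa}\big)\le k\epsilon .$$

Thus $\sum_ip_{ai}^2\le\kappa$, and likewise $\sum_j(p'_{jb})^2\le\kappa$. For fixed $(a,b)$, we can write $(P_T(X))_{ab}=\sum_{i,j}\xi_{ij}A_{ij}$ with deterministic blocks satisfying

$$N^*(A_{ij})\le p_{ai}\mathbf 1_{j=b}+\mathbf 1_{i=a}p'_{jb}+p_{ai}p'_{jb}.$$

These numbers are at most $3\kappa$, and their squares sum to at most $9\kappa$. Apply Proposition 2.2 with $R=3\kappa/\beta$ and $\sigma^2=9\kappa/\beta$, viewing the blocks as real column vectors in the Euclidean case. A union bound over $(a,b)$ gives the second bound. □

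We now use the golfing scheme of Gross [9] and the passage from fixed to random signs in [3].

*Proof of Theorem 3.2.* Let $J=\lceil\log_2(24nk)\rceil\le5\nu$. Put $\beta_1=\beta_2=1/2$ and $\beta_3=\cdots=\beta_J=\beta$, where $(1-\beta)^{J-2}=8\rho$. Since $8\rho\le1/4<(1-1/J)^{J-2}$, we have $\beta\ge1/J$.

Draw independent Bernoulli sets $\Xi_l$ with parameters $\beta_l$, and independent uniform signs $\zeta_{ij}$. The complement $\Omega'$ of $\bigcup_l\Xi_l$ is Bernoulli with parameter $2\rho$. We may therefore realize $\Omega$ as $\{(i,j)\in\Omega':\zeta_{ij}=1\}$.

Choose deterministic blocks $\Theta_{ij}$ with $N^*(\Theta_{ij})\le1$ and $\langle\Theta_{ij},\tilde S_{ij}\rangle=N(\tilde S_{ij})$. Let $\Phi_{ij}=\zeta_{ij}\Theta_{ij}$ on $\Omega'$, and $\Phi_{ij}=0$ elsewhere. Define

$$Y_0=\lambda\Phi-UV^*,\qquad X_l=Y_{l-1}-\beta_l^{-1}P_{\Xi_l}(Y_{l-1}),\qquad Y_l=P_T(X_l), \tag{3.4}$$
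$$W=\sum_{l=1}^JP_{T^\perp}(X_l),\qquad D=Y_J,\qquad\lambda F=-\sum_{l=1}^J\beta_l^{-1}P_{\Xi_l}(Y_{l-1}). \tag{3.5}$$

Telescoping gives $UV^*+W+D=\lambda(\Phi+F)$. The conditions on $\Phi$ in Lemma 3.5 hold, and $F$ vanishes on $\Omega'$.

Take $c_1=1/(10C_1)$. In both cases of the theorem, $\kappa$ and $\Gamma^2\epsilon$ are at most $c_0/\nu^2$. If $c_0$ is small enough, then Lemmas 3.6 and 3.7 apply and $\|UV^*\|_\infty\le\lambda/8$. Moreover, the factor $C_1\sqrt{\kappa\nu/\beta_l}$ is then at most $1/(32\sqrt J)$ for $l\le2$, and at most $1/2$ for $l\ge3$.

The matrix $Y_0$ depends on the sets $\Xi_l$. To remove this dependence, let $\zeta'=\zeta$ on $\Omega'$ and $\zeta'=-\zeta$ elsewhere. Then $Y_0$ is the average of the two matrices

$$\lambda(\zeta_{ij}\Theta_{ij})-UV^*\qquad\text{and}\qquad\lambda(\zeta'_{ij}\Theta_{ij})-UV^* .$$

Each of them is independent of $(\Xi_1,\ldots,\Xi_J)$ and has $\infty$-norm at most $2\lambda$. Run (3.4) from each, apply Lemma 3.7 conditionally at every step, and average the two runs. Since (3.4) is linear, we obtain

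$$\sum_{l\ge2}\beta_l^{-1}\|Y_{l-1}\|_\infty\le2\lambda\Big(\frac1{16}+\frac1{512}\Big)\le\frac\lambda4,$$
$$\|W\|\le\sum_l\|X_l\|\le5C_1\Gamma\sqrt{n\nu}\,\lambda=\frac12,\qquad\|D\|_F\le2^{1-J}n\lambda\le\frac\lambda{12k}.$$

As $\Phi$ vanishes on $\Xi_1$, the first term of $\lambda F$ is $2P_{\Xi_1}(UV^*)$, whose $\infty$-norm is at most $\lambda/4$. Hence $\|F\|_\infty\le1/2$. Lemma 3.6 gives $\|P_{\Omega'}P_T\|\le1/2$.

The total failure probability is at most $(2J(n^2+1)+2n)e^{-15\nu}\le n^{-10}$. Lemma 3.5 completes the proof. □

*Proof of Proposition 3.4.* Let $X$ be supported on $\Omega$. The Schur test gives $\|X\|\le\alpha n\|X\|_\infty$. Hence each block of $P_UX$, $XP_V$ and $P_UXP_V$ has spectral norm at most $\epsilon\alpha n\|X\|_\infty$. So $\|P_T(X)\|_\infty\le\|X\|_\infty/16$. Also, $\|UV^*\|_\infty\le\mu r/n\le\lambda/8$.

Take $\Omega'=\Omega$, and choose $\Phi$ as required in Lemma 3.5. Use (3.4) and (3.5) with every $\beta_l=1$ and every $\Xi_l$ equal to the complement of $\Omega$. Then

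$$\|W\|\le\tfrac{16}{15}\cdot2\lambda\alpha n\le\tfrac12,\qquad\|F\|_\infty\le\tfrac18+\tfrac2{15}\le\tfrac12,$$

and $D\to0$ as $J\to\infty$. Lemmas 3.5 and 3.6 give the result. □

### 3.3 Lower bounds for fixed values

From now on, $N$ is any invariant norm. Let $b=\lfloor n/r\rfloor\ge n/(2r)$. Partition $[n]$ into $r$ groups of size at least $b$, the first being $\{1,\ldots,b\}$. Let the columns of $G\in\mathbb R^{n\times r}$ be the normalized indicators of these groups. With $\mathcal F$ the unitary Fourier matrix of order $r$, put

$$R=G\mathcal FG^* .$$

This matrix has $r$ singular values equal to $1$, and the rest are zero. The diagonal entries of $RR^*=R^*R=GG^*$ are at most $2r/n$, and $|R_{ij}|\le2\sqrt r/n$. Therefore, if $R^{(1)},\ldots,R^{(k)}$ are row permutations of $R$, the matrix with blocks

$$(L_0)_{ij}=\operatorname{diag}\big(R^{(1)}_{ij},\ldots,R^{(k)}_{ij}\big) \tag{3.6}$$

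is $4$-incoherent and satisfies $\operatorname{rank}(L_0)=\|L_0\|_*=\|L_0\|_F^2=r$. Taking every $R^{(c)}=R$ gives $L_0=R\otimes I$.

**Lemma 3.8.** *Let $L_0=R\otimes I$.*

1. *If $\lambda g(k)<\sqrt r/n$, then $(0,L_0+S_0)$ has a smaller objective value than $(L_0,S_0)$, for every $S_0$.*
2. *If $g(1)^2r|\Omega|>g(k)^2n^3$, and $S_0$ has the block $E_1$ at every position of $\Omega$, then (3.1) fails at $(L_0,S_0)$.*

*Proof.* For the first claim,
$$\lambda\|L_0\|_N=\lambda g(k)\sum_{i,j}|R_{ij}|\le\lambda g(k)\,n\sqrt r<r=\|L_0\|_* .$$
For the second claim, we may therefore assume that $\lambda g(k)\ge\sqrt r/n$. Then
$$\lambda\|S_0\|_N=\frac{\lambda g(1)|\Omega|}k>\frac{\sqrt{n|\Omega|}}k\ge\|S_0\|_* ,$$
so $(L_0+S_0,0)$ has a smaller objective value. □

*Proof of Theorem 3.1.* For the Euclidean norm, $g(m)=\sqrt{k/m}$. So part 2 follows from Lemma 3.8.

For part 1, the hypothesis and $r\le n$ imply $\min\{k,n\}\ge4$ and $r\ge2$. Let $K=\min\{k,\lceil n/2\rceil\}$. Then

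$$\rho(K-1)\ge\rho\min\{k,n\}/4\ge b^2 .$$

For $2\le c\le K$, put $i_c=b-1+c\le n$, and obtain $R^{(c)}$ from $R$ by exchanging rows $b$ and $i_c$. For the other $c$, let $R^{(c)}=R$. Define $L_0$ by (3.6). For $2\le c\le K$, the column space of $R^{(c)}$ contains the indicator of $\{1,\ldots,b-1\}\cup\{i_c\}$.

Let $e_1,\ldots,e_k$ be the standard basis of $\mathbb Q^k$. Put $\tilde S_{ij}=e_ce_1^*$ if $i=i_c$, and $\tilde S_{ij}=I$ in all other rows.

For each $j$, the size of $\mathcal D_j=\{c:(i_c,j)\in\Omega\}$ is binomial with mean at least $b^2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. The columns are independent, so with probability at least $1-2^{-n}$ some $j$ has $|\mathcal D_j|\ge b^2$. Fix such a $j$, and let the only nonzero blocks of $H$ be

$$H_{i_cj}=e_ce_1^*\quad(c\in\mathcal D_j),\qquad H_{ij}=\sum_{c\in\mathcal D_j}e_ce_1^*\quad(i<b).$$

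The only nonzero quaternion column of $H$ lies in the column space of $L_0$. Hence $\operatorname{rank}(L_0+\tau H)\le r$ for every $\tau$. The blocks of $H$ have zero diagonal, so $\langle L_0,H\rangle=0$. By (2.1),

$$\|L_0+\tau H\|_*\le\sqrt r\,\big(r+\tau^2\|H\|_F^2\big)^{1/2}\le\|L_0\|_*+\tfrac12\tau^2\|H\|_F^2 .$$

By invariance, $N(e_ce_1^*)=N(E_1)$, and $N(H_{ij})=\sqrt{|\mathcal D_j|}\,N(E_1)$ for $i<b$. So, for $0<\tau\le1$,

$$\|S_0-\tau H\|_N\le\|S_0\|_N-\tau N(E_1)\Big(|\mathcal D_j|-(b-1)\sqrt{|\mathcal D_j|}\Big).$$

The expression in parentheses is positive. For every $\lambda>0$, a small $\tau>0$ therefore decreases the objective. □

This failure persists if the column space of $L_0$ is supplied to the program. Moreover, if $\rho\le1/16$ and $r\nu/n$ is small, Lemma 3.6 shows that the hypothesis $\|P_\Omega P_T\|\le1/2$ of [13, Theorem 3.7] still holds with high probability. It is the dual certificate that ceases to exist.

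### 3.4 Lower bound for values chosen after the support

We first build two families of signed permutation matrices whose products record an arbitrary membership relation in their singular values. For a square matrix $A$, let $\operatorname{av}(A)$ be the mean of its singular values. Note that $\operatorname{av}(A\otimes A')=\operatorname{av}(A)\operatorname{av}(A')$.

**Lemma 3.9.** *Let $p_1<\cdots<p_s\le2w$ be odd primes whose product exceeds the integer $w$, and let $q=2^s$. There are an integer $h$ with $\log_2h\le4(2w)^{p_s}$, a number $\phi\ge1$, permutation matrices $A_x$ for $x\in\{0,1\}^w$, and diagonal sign matrices $B_{\mathcal D}$ for $\mathcal D\subseteq\{0,1\}^w$, all of order $h$, such that*
$$\operatorname{av}(I-A_xB_{\mathcal D})=\phi\quad\text{if }x\notin\mathcal D,\qquad\operatorname{av}(I-A_xB_{\mathcal D})\ge\Big(1+\frac1{2q^2}\Big)\phi\quad\text{if }x\in\mathcal D .$$

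*Proof.* The first two steps construct a matching vector code in the manner of [7].

1\) *Characters.* Let $p$ range over $p_1,\ldots,p_s$, and let $\mathbb G=\prod_p\mathbb Z_p^{(2w)^{p-1}}$. For $x,y\in\{0,1\}^w$, define $v_x,u_y\in\mathbb G$ by their components

$$v_x^{(p)}=(x,\mathbf 1-x)^{\otimes(p-1)},\qquad u_y^{(p)}=(\mathbf 1-y,y)^{\otimes(p-1)} .$$

If $d(x,y)$ is the Hamming distance, then $u_y^{(p)}\cdot v_x^{(p)}=d(x,y)^{p-1}$. Modulo $p$, this is $0$ if $p$ divides $d(x,y)$, and $1$ otherwise. Since $\prod_pp>w$, it vanishes for all $p$ exactly when $x=y$.

Let $\mathbb F$ be the field with $2^{\prod_p(p-1)}$ elements. It contains an element $\gamma_p$ of multiplicative order $p$ for each $p$. Define characters $\chi_y:\mathbb G\to\mathbb F^\times$ by

$$\chi_y(z)=\prod_p\gamma_p^{\,u_y^{(p)}\cdot z^{(p)}} .$$

Each $\chi_y(v_x)$ is the product of a subset of the $\gamma_p$. These $q$ products are distinct, since their orders are distinct. In particular, $\chi_y(v_x)=1$ exactly when $x=y$.

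2\) *Decoding.* Let $Q(X)=\sum_{a=0}^{q-1}Q_aX^a\in\mathbb F[X]$ be the monic polynomial whose roots are the $q-1$ products other than $1$. Then $Q(1)\ne0$. Put $f_{\mathcal D}=\sum_{y\in\mathcal D}\chi_y$. For all $x$ and $z$,

$$\sum_{a=0}^{q-1}Q_af_{\mathcal D}(z+av_x)=\sum_{y\in\mathcal D}\chi_y(z)\,Q(\chi_y(v_x))=\mathbf 1_{x\in\mathcal D}\,\chi_x(z)\,Q(1). \tag{3.7}$$

3\) *Signed cycles.* Index the matrices by $\{0,\ldots,q-1\}\times\mathbb G\times\mathbb F$. The size $h$ of this set satisfies

$$\log_2h=s+\sum_p(2w)^{p-1}\log_2p+\prod_p(p-1)\le4(2w)^{p_s}.$$

Let $A_x$ be the permutation with the cycles

$$(0,z,\eta)\to(1,z+v_x,\eta)\to\cdots\to(q-1,z+(q-1)v_x,\eta)\to(0,z,\eta),$$

one for each $z\in\mathbb G$ and $\eta\in\mathbb F$. Fix a nontrivial additive character $\psi:\mathbb F\to\{\pm1\}$. Let the diagonal entry of $B_{\mathcal D}$ at $(a,z,\eta)$ be $\psi(\eta Q_af_{\mathcal D}(z))$.

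The matrix $A_xB_{\mathcal D}$ is a direct sum of signed $q$-cycles. By (3.7), the product of the signs along the displayed cycle is $\psi(\eta\mathbf 1_{x\in\mathcal D}\chi_x(z)Q(1))$. If $x\notin\mathcal D$, it is $1$ on every cycle. If $x\in\mathcal D$, it is $-1$ on exactly half of the cycles.

A signed $q$-cycle $A$ is orthogonal, and its eigenvalues are the $q$-th roots of its sign product. For sign products $1$ and $-1$, the values of $\operatorname{av}(I-A)$ are therefore

$$\phi=\frac2q\sum_{a=0}^{q-1}\sin\frac{\pi a}q=\frac2q\cot\frac\pi{2q}\qquad\text{and}\qquad\frac2q\sum_{a=0}^{q-1}\sin\frac{\pi(2a+1)}{2q}=\phi\sec\frac\pi{2q},$$

respectively. We have $\phi\ge1$, since $\operatorname{Tr}(I-A)=q$. Finally,
$$\frac12\Big(1+\sec\frac\pi{2q}\Big)\ge1+\frac{\pi^2}{16q^2}\ge1+\frac1{2q^2},$$
which proves the lemma. □

Tensor powers turn this small gap into a ratio large enough to defeat (3.1).

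**Theorem 3.10.** *Let $0<\rho<1$ and $w=\lfloor\log_2n\rfloor$, and let $p_1,\ldots,p_s$ be as in Lemma 3.9. Put $t=\lceil4^{s+1}\log(3/\rho)\rceil$. Suppose that*
$$\log_2k\ge4tw(2w)^{p_s}\qquad\text{and}\qquad2\cdot4^t\le r\le n .$$
*Then, for every invariant norm $N$ and every $\Omega$ with $|\Omega|\ge\rho n^2$, there is an $S_0$ with support $\Omega$ such that (3.1) fails at $(R\otimes I,S_0)$.*

*Proof.* Put $L_0=R\otimes I$ and $\ell=2^w$, so that $n/2<\ell\le n$. The choice of $t$ gives

$$\Big(1+\frac1{2q^2}\Big)^t\ge e^{t/(4q^2)}\ge\frac3\rho . \tag{3.8}$$

1\) *A scale on which $N$ is comparable to the trace norm.* By hypothesis, $h^{tw}\le k$. Suppose first that $g(h^{te})>2g(h^{t(e+1)})$ for all integers $0\le e<w$. Then $g(1)>\ell g(k)$. Since $r\rho\ge6$, we have $\ell^2r|\Omega|>n^3$, and part 2 of Lemma 3.8 finishes the proof.

Otherwise, there are integers $m$ and $m'=mh^t\le k$ with $g(m)\le2g(m')$. Put $\omega=m'/k$.

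2\) *A low-rank matrix concentrated on $\Omega$.* Choose the $\ell$ rows containing the most positions of $\Omega$. Together they contain at least $\rho\ell n$ such positions. Label these rows by $\{0,1\}^w$, and put $\mathcal D_j=\{x:(x,j)\in\Omega\}$. Let $H$ vanish in the other rows, and define

$$H_{xj}=\Big((I-A_xB_{\mathcal D_j})^{\otimes t}\otimes I_m\Big)\oplus0_{k-m'} .$$

Expanding the tensor power writes $H$ as a sum of $2^t$ matrices. In the chosen rows, each has blocks $\pm(O_xO'_j)\oplus0$, where $O_x$ and $O'_j$ are orthogonal of order $m'$. Such a matrix has $m'$ nonzero singular values, all equal to $\sqrt{\ell n}$. Hence

$$\|H\|_*\le2^t\omega\sqrt{\ell n}. \tag{3.9}$$

Each block $H_{xj}$ has at most $m'$ nonzero singular values, and their multiplicities are divisible by $m$. Its trace norm is $\omega\operatorname{av}(I-A_xB_{\mathcal D_j})^t$. So Proposition 2.3, Lemma 3.9 and (3.8) give

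$$N(H_{xj})\ge\frac3\rho\,g(m')\,\omega\phi^t\quad\text{on }\Omega,\qquad N(H_{xj})\le2g(m')\,\omega\phi^t\quad\text{off }\Omega . \tag{3.10}$$

3\) *The competing pair.* On $\Omega$, let $S_0$ agree with $H$ in the chosen rows and have identity blocks in the other rows. By (3.10), its support is exactly $\Omega$. By part 1 of Lemma 3.8, we need only consider $\lambda$ with $\lambda g(k)\ge\sqrt r/n$.

Passing from $S_0$ to $S_0-H$ removes the blocks $H_{xj}$ on $\Omega$ and creates the blocks $-H_{xj}$ off $\Omega$. By (3.10), $g(m')\ge g(k)$ and $\phi\ge1$,

$$\lambda\|S_0\|_N-\lambda\|S_0-H\|_N\ge\lambda g(m')\,\omega\phi^t(3\ell n-2\ell n)\ge\omega\ell\sqrt r .$$

Since $\ell r>4^tn$, this exceeds the bound in (3.9). So $(L_0+H,S_0-H)$ has a strictly smaller objective value than $(L_0,S_0)$. □

It remains to choose the primes.

*Proof of Theorem 3.3.* Let $w=\lfloor\log_2n\rfloor$. In case 1, take the first $s$ odd primes, with $s$ minimal such that their product exceeds $w$. Then $(s-1)!\le w$, so $s=O(\log w/\log\log w)$. Chebyshev's estimate gives $p_s=O(\log w)$. For fixed $\rho$, we have $t=w^{o(1)}$. Hence, for large $n$,

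$$2\cdot4^t\le n^\theta,\qquad\log\big(4tw(2w)^{p_s}\big)\le C(\log\log n)^2,$$

with $C$ absolute. Theorem 3.10 applies.

In case 2, let $s=\lceil2/\theta\rceil$. By Bertrand's postulate, there are $s$ distinct primes in $(w^{1/s},2^sw^{1/s}]$. Their product exceeds $w$, and for large $n$ they are odd and at most $2w$. Moreover,

$$\log\big(4tw(2w)^{p_s}\big)=O_{\rho,\theta}\big(w^{\theta/2}\log w\big),$$

which is at most $(\log n)^\theta$ for large $n$. Finally, $2\cdot4^t\le(3/\rho)^{C_\theta}$ with $C_\theta=2\cdot4^{s+1}$. Theorem 3.10 applies again. □

## 4 Conclusion

The rank guarantee of stable quaternion PCP does not extend uniformly to quaternion block entries, whichever invariant norm and weight are used. For values fixed in advance, the threshold is $n/k$ for the Euclidean norm, and $\sqrt n$ for the best invariant norm when $k\ge n$, both up to powers of $\log(nk)$. For values chosen after the support and $\log\log k\ge(\log n)^\theta$, it lies between $c/\rho$ and a power of $1/\rho$.

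Two questions are not settled here. For $k<n$ and fixed values, our bounds place the loss of the best invariant norm between $\sqrt k$ and $\min\{k,\sqrt n\}$, up to logarithms. Also, Theorem 3.3 needs superpolynomial blocks, and we do not know whether polynomial blocks already allow failure at bounded rank.
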